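# SHARP RATES OF POLICY ITERATION ON BOUNDED THRESHOLD INTERVALS IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the policy iteration of Sakaguchi and Ohtsubo for minimizing a threshold probability in a semi-Markov decision process with a target set. Let $\varepsilon_n$ be its error after $n$ steps, taken uniformly over a bounded interval of thresholds. For finite models whose one-step rewards have bounded densities, we prove that $\sum_n\varepsilon_n^{1/n}<\infty$. This cannot be improved: every nonincreasing summable sequence is an eventual lower bound for $\varepsilon_n^{1/n}$ in some model with one transient state, two actions and $C^\infty$ densities. More generally, we determine all possible eventual lower bounds for a two-parameter scale of reward laws, which includes the gamma and Weibull laws. For finite models with analytic densities the convergence is doubly exponential. For finite phase-type models with $d\ge3$ phases, the worst order of convergence is exactly $d/(d-1)$.

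**AMS Subject Classification:** 90C40, 49M15

**Key Words:** semi-Markov decision process, threshold probability, policy iteration, rate of convergence, lower bound

## 1. Introduction

Policy iteration goes back to Howard [4]. White in [19] adapts it to the minimization of a threshold probability $P_i^\pi(V\le w)$, where $V$ is a total discounted reward, and Ohtsubo in [12] treats undiscounted processes with a target set. Sakaguchi and Ohtsubo in [15] extend the method to semi-Markov decision processes and prove that its values decrease to the optimal value. Related semi-Markov risk models are solved by value iteration in Huang and Guo [5] and in Wen, Cui and Huo [18]. Since the threshold is part of the state, even a finite model has infinitely many stationary policies, and policy iteration need not stop. No rate is given in [15], and we know of none for this procedure beyond what it inherits from value iteration.

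More is known for other criteria. Puterman and Brumelle in [13] identify policy iteration with Newton's method. Santos and Rust [16] and Bokanowski et al. [1] prove superlinear convergence for discretized or finite problems. For semismooth Newton methods in function spaces, Hintermüller et al. [3] and Ulbrich [17] obtain superlinear convergence, and [17] gives an order under a condition on the measure of near-ties. For controlled diffusions, Kerimkulov et al. [7] prove a geometric rate, Ma et al. [9] prove a super-exponential rate with entropy regularization, and Miao [10] proves global convergence, with quadratic rates in special cases. The lower bounds of Fearnley [2] and of Zhong and Ye [21] concern finite models of growing size.

Our aim is to find exactly how far the convergence theorem of [15] can be strengthened, without any condition on near-ties. Let $\varepsilon_n$ be the error on a bounded interval of thresholds. Consider a finite model in which each law $\nu$ of a one-step reward between transient states satisfies, on that interval,
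$$\nu(E)\le\lambda x^{\alpha-\gamma}|E|^\gamma\qquad(E\subset[0,x]),$$
where $\alpha>0$ and $0\le\gamma\le\min(\alpha,1)$. The exponent $\alpha$ measures the mass near zero, and $\gamma$ measures absolute continuity. We show that $n^\alpha\varepsilon_n^{1/n}$ is bounded and that, if $\gamma>0$,
$$\sum_{J\ge0}\Big(\max_{2^J\le n<2^{J+1}}n^\alpha\varepsilon_n^{1/n}\Big)^{1/\gamma}<\infty .$$
This is Theorem 3.1, which also covers countable models under a summable domination. Conversely, every sequence allowed by these bounds is an eventual lower bound for the error in one fixed model with one transient state and two actions (Theorem 4.1). The sharp bound for value iteration is $(C/n^\alpha)^n$. Thus policy iteration improves on it by a factor $o(1)^n$ in every model of the class if and only if $\gamma>0$.

Infinite differentiability of the densities does not improve these rates, but analyticity does. In finite analytic models the convergence is doubly exponential. With $d\ge3$ phases its worst order is exactly $d/(d-1)$, so it need not be quadratic (Theorems 5.1 and 5.2). Two final examples show that neither the summable domination nor the restriction to bounded thresholds can be dropped.

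Several ideas are borrowed. The upper bound charges each state, action and threshold to at most one iteration, in the spirit of Ye's elimination of actions [20], and ends with Knopp's proof [8] of Carleman's inequality. The lower bound embeds in the threshold axis the familiar chain along which improvement advances one state per step; see Johnson et al. [6]. Section 5 uses the power series argument of Miller [11] and Rabe and Schewe [14], and passes from near-ties to an order as in [17].

## 2. Notations and Formulation

We use the model of [15] with a bounded reward rate $r(i,a)\ge0$ that does not depend on time. The state space $S$ is countable, each action set $A(i)$ is finite, $B\subset S$ is the target set, and $D=S\setminus B$. The following is assumed throughout, as in [15].

**Assumption 2.1.** Sojourn times are positive almost surely. The set $B$ is closed and earns no reward, and it is reached in finite time almost surely under every policy.

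Let $\nu_{ij}^a(E)$ be the probability that a sojourn in $i$ under action $a$ earns a reward in $E$ and ends with a jump to $j$. When $r=1$ on $D$, this is the semi-Markov kernel there. Let $V$ be the total reward, and put
$$F^\pi(i,w)=P_i^\pi(V\le w),\qquad F^*(i,w)=\inf_\pi F^\pi(i,w).$$
A decision rule is a Borel map $f(i,w)\in A(i)$ of the state and the remaining threshold. It defines a stationary policy $\{f\}^\infty$.

We write $(\nu*u)(w)=\int_{[0,w]}u(w-t)\,\nu(dt)$ and
$$L^aF(i,\cdot)=\sum_{j\in S}\nu_{ij}^a*F(j,\cdot),\qquad L^fF(i,w)=L^{f(i,w)}F(i,w),\qquad UF=\min_aL^aF .$$
Let $\mathcal F$ be the set of Borel functions $F:S\times\mathbb R\to[0,1]$ that vanish for $w<0$ and equal $1$ on $B\times[0,\infty)$.

A *run* of policy iteration is a sequence $\pi_n=\{f_n\}^\infty$, $n\ge0$, with $L^{f_{n+1}}F^{\pi_n}=UF^{\pi_n}$. Ties may be broken in any measurable way. We need the following facts from [15, Lemma 3.4(ii), Theorems 3.2(i) and 4.2(i)].

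**Theorem 2.1.** *(i) $F^*$ is the only solution in $\mathcal F$ of $F=UF$.*

*(ii) For $\pi=\{f\}^\infty$, $F^\pi$ is the only solution in $\mathcal F$ of $F=L^fF$.*

*(iii) In every run, $F^{\pi_n}$ decreases to $F^*$.*

After a change of the unit of reward, the bounded interval of thresholds may be taken to be $[0,1]$. The *errors* of a run and the *gaps* of the model are
$$e_n=F^{\pi_n}-F^*,\qquad \varepsilon_n=\sup_{i\in D,\ 0\le w\le1}e_n(i,w),\qquad g(i,a,w)=L^aF^*(i,w)-F^*(i,w).$$
All are nonnegative, $e_n$ vanishes on $B\times\mathbb R$, and $\min_ag(i,a,w)=0$.

Fix $\alpha>0$ and $0\le\gamma\le\min(\alpha,1)$. We write $|E|$ for Lebesgue measure and set $0^0=1$.

**Definition 2.1.** A finite measure $\nu$ on $[0,\infty)$ is of *type* $(\alpha,\gamma)$ if, for some $\lambda$,
$$\nu(E)\le\lambda x^{\alpha-\gamma}|E|^\gamma\quad\text{for all }0<x\le1\text{ and all Borel }E\subset[0,x].$$
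A model is of type $(\alpha,\gamma)$ if there are such a measure $\nu$ and numbers $\mu_j\ge0$ with
$$\nu_{ij}^a\le\mu_j\nu\ \text{ on }[0,1]\quad(i,j\in D,\ a\in A(i)),\qquad\sum_{j\in D}\mu_j\,\#A(j)\le1. \tag{2.1}$$

For finite $D$ this just says that every $\nu_{ij}^a$ with $i,j\in D$ is of type $(\alpha,\gamma)$, since we may take a multiple of their sum for $\nu$. Nothing is required of transitions into $B$.

A density bounded by a multiple of $t^{\alpha-1}$ gives type $(\alpha,\min(\alpha,1))$. This covers the gamma and Weibull laws of shape $\alpha$, and bounded densities give type $(1,1)$. Type $(\alpha,0)$ means only that $\nu([0,x])\le\lambda x^\alpha$. Since $|E|\le x$, type $(\alpha,\gamma)$ implies type $(\alpha,\gamma')$ for $0\le\gamma'\le\gamma$.

For a nonnegative sequence $c=(c_n)_{n\ge1}$ put $\hat c_J=\max\{c_n:2^J\le n<2^{J+1}\}$, and define
$$[c]_\gamma=\Big(\sum_{J\ge0}\hat c_J^{\,1/\gamma}\Big)^{\gamma}\quad(\gamma>0),\qquad[c]_0=\sup_nc_n .$$

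## 3. Upper Bounds for Policy and Value Iteration

In this section the model is of type $(\alpha,\gamma)$, and functions of $w$ are considered on $[0,1]$. For $s\ge1$ put $\|u\|_s=\sup_{0\le w\le1}e^{-sw}|u(w)|$. Let $C_0=\lambda\max\{\Gamma(\alpha+1),\Gamma(\alpha-\gamma+1)\}$.

**Lemma 3.1.** *Let $u$ and $\chi$ be bounded Borel functions with $0\le\chi\le1$ and $\int_0^1\chi=\delta$. Then*
$$\|\nu*(\chi u)\|_s\le C_0s^{\gamma-\alpha}\delta^\gamma\|u\|_s,\qquad\|\nu*u\|_s\le C_0s^{-\alpha}\|u\|_s .$$

*Proof.* Fix $w$. Let $\tilde\chi(t)=\chi(w-t)$ on $[0,w]$ and $\tilde\chi=0$ elsewhere. For $x>0$, Jensen's inequality gives
$$\int_{[0,x]}\tilde\chi\,d\nu=\int_0^1\nu\big(\{\tilde\chi>y\}\cap[0,x]\big)\,dy\le\lambda x^{\alpha-\gamma}\int_0^1|\{\tilde\chi>y\}|^\gamma dy\le\lambda x^{\alpha-\gamma}\delta^\gamma .$$
Multiplying by $se^{-sx}$ and integrating over $x>0$, we get
$$\int e^{-st}\tilde\chi(t)\,\nu(dt)\le\lambda\Gamma(\alpha-\gamma+1)s^{\gamma-\alpha}\delta^\gamma.$$
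The quantity $e^{-sw}|\nu*(\chi u)(w)|$ is at most $\|u\|_s$ times this integral, which proves the first bound. The second is the case $\chi=1$, $\gamma=0$. □

Given a run, define
$$\bar e_n=\sum_{j\in D}\mu_je_n(j,\cdot),\qquad u_n=\nu*\bar e_n,$$
$$\chi_n(w)=\sum_{i\in D}\sum_{a\in A(i)}\mu_i\,\mathbf 1\{u_{n+1}(w)<g(i,a,w)\le u_n(w)\},\qquad\delta_n=\int_0^1\chi_n .$$
Let $s_0=\max\{1,(4C_0)^{1/\alpha}\}$.

**Lemma 3.2.** *(i) $\sum_n\chi_n\le1$, and hence $\sum_n\delta_n\le1$.*

*(ii) $e_{n+1}(i,\cdot)\le u_n$ for every $i\in D$.*

*(iii) For every $s\ge s_0$,*
$$\|u_{n+1}\|_s\le2C_0s^{\gamma-\alpha}\delta_n^\gamma\|u_n\|_s. \tag{3.1}$$

*Proof.* (i) By Theorem 2.1(iii), $u_n(w)$ is nonincreasing in $n$. So for fixed $(i,a,w)$ the indicator in $\chi_n$ equals $1$ for at most one $n$. Now use (2.1).

(ii) By (2.1), $0\le L^ae_n\le u_n$ for every action $a$. Fix $(i,w)$, let $a=f_{n+1}(i,w)$, and let $a^*$ be an action with zero gap. The choice of $f_{n+1}$ gives
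$$g(i,a,w)+L^ae_n(i,w)\le L^{a^*}e_n(i,w)\le u_n(w). \tag{3.2}$$
Theorem 2.1(ii) gives
$$e_{n+1}(i,w)=g(i,a,w)+L^ae_{n+1}(i,w). \tag{3.3}$$
Since $e_{n+1}\le e_n$, statement (ii) follows.

(iii) By (3.2), the chosen action has $g\le u_n$. Hence
$$g\le u_{n+1}+u_n\mathbf 1\{u_{n+1}<g\le u_n\}.$$
Insert this in (3.3), multiply by $\mu_i$ and sum over $i$. We obtain $\bar e_{n+1}\le2u_{n+1}+\chi_nu_n$. Convolution with $\nu$ and Lemma 3.1 give
$$\|u_{n+1}\|_s\le2C_0s^{-\alpha}\|u_{n+1}\|_s+C_0s^{\gamma-\alpha}\delta_n^\gamma\|u_n\|_s .$$
For $s\ge s_0$ we have $2C_0s^{-\alpha}\le1/2$, and (3.1) follows. □

**Theorem 3.1.** *Every run in a model of type $(\alpha,\gamma)$ satisfies*
$$\big[(n^\alpha\varepsilon_n^{1/n})_{n\ge1}\big]_\gamma\le2C_0e^{s_0}(8e)^\gamma .$$
*The right side depends only on $\alpha,\gamma,\lambda$.*

*Proof.* Put $d_1=1$ and $d_k=\delta_{k-2}$ for $k\ge2$, so that $\sum d_k\le2$. Lemma 3.1 gives $\|u_0\|_s\le C_0s^{-\alpha}\le 2C_0s^{\gamma-\alpha}$. By Lemma 3.2,
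$$\varepsilon_n\le e^s\|u_{n-1}\|_s\le e^s(2C_0s^{\gamma-\alpha})^n(d_1\cdots d_n)^\gamma .$$
The $d_k$ do not depend on $s$, so we may choose $s=s_0n$. This gives
$$n^\alpha\varepsilon_n^{1/n}\le2C_0e^{s_0}\big(n(d_1\cdots d_n)^{1/n}\big)^\gamma,$$
which settles the case $\gamma=0$.

Let $2^J\le n<2^{J+1}$. Using $n!\ge(n/e)^n$ and the inequality of the arithmetic and geometric means, we find
$$n(d_1\cdots d_n)^{1/n}\le e\Big(\prod_{k\le n}kd_k\Big)^{1/n}\le e\,2^{-J}\sum_{k<2^{J+1}}kd_k .$$
The sum of $2^{-J}$ over all $J$ with $2^{J+1}>k$ is at most $4/k$. Hence the right side sums over $J$ to at most $8e$. □

For comparison, let $v_n$ be the supremum of $U^nF^{\pi_0}-F^*$ over $D\times[0,1]$. This is the error of value iteration from the same starting point.

**Proposition 3.1.** *(i) $n^\alpha v_n^{1/n}\le eC_0$.*

*(ii) Let $i\in D$, $a\in A(i)$, $\kappa>0$ and $0\le w_1<w_2\le1$. Suppose that $\nu_{ii}^a(dt)\ge\kappa t^{\alpha-1}dt$ on $(0,1]$. Suppose also that $e_0(i,\cdot)$ and the gaps at $i$ of all actions other than $a$ are at least $\kappa$ on $[w_1,w_2]$. Then $\inf_nn^\alpha v_n^{1/n}>0$.*

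*Proof.* The functions $z_n=U^nF^{\pi_0}-F^*\ge0$ satisfy $z_{n+1}=\min_b\{g(\cdot,b,\cdot)+L^bz_n\}$. Thus $\sup_iz_{n+1}\le\nu*\sup_iz_n$, and Lemma 3.1 with $s=n$ gives (i).

For (ii), decrease $\kappa$ so that $\kappa\Gamma(\alpha)\le1/2$. On $\{i\}\times[w_1,w_2]$ we have $z_{n+1}\ge\min\{\kappa,L^az_n\}$. Induction and the beta integral give
$$z_n(i,w)\ge\kappa\,\frac{(\kappa\Gamma(\alpha))^n(w-w_1)^{n\alpha}}{\Gamma(n\alpha+1)},$$
because the right side never exceeds $\kappa$. Stirling's formula completes the proof. □

## 4. Matching Lower Bounds

We call a model *elementary* if $S=\{1,2\}$, $B=\{2\}$, $A(1)=\{a_1,a_2\}$ and $r=1$ in state $1$. In such a model we omit the state from the notation for functions. The first lemma shows that a gap can be prescribed.

**Lemma 4.1.** *Let $\nu$ be a measure on $(0,\infty)$ of mass $p\in(0,1)$, and let $\varphi\ge0$ be a $C^\infty$ function supported in $[1/2,1]$. Let $\eta>0$ be sufficiently small, in terms of $p$ and $\sup|\varphi'|$ only. Then there is an elementary model with $\nu_{11}^{a_1}=\nu$ and $\nu_{11}^{a_2}=0$ that has the following properties.*

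*(i) The measures $\nu_{12}^{a_1}$ and $\nu_{12}^{a_2}$ have bounded $C^\infty$ densities.*

*(ii) Each action has a gap bounded away from zero on some subinterval of $[0,1/4]$.*

*(iii) In every run, if $w\in[1/2,1]$ and $(\nu*e_n)(w)>\eta\varphi(w)$, then $e_{n+1}(w)=\eta\varphi(w)$.*

*Proof.* Let $b$ be the distribution function of the measure of mass $1-p$ with density proportional to $e^{-t-1/t}$ on $(0,\infty)$. It is $C^\infty$ on $\mathbb R$, and each of its derivatives is bounded. Hence $\Phi=\sum_{k\ge0}\nu^{*k}*b$ is a $C^\infty$ probability distribution function with bounded density. It satisfies $\Phi=b+\nu*\Phi$ and $\Phi'\ge b'$.

Fix nonzero $C^\infty$ functions $\varphi_1,\varphi_2\ge0$ with disjoint compact supports in $(0,1/4)$. For small $\eta$, the functions
$$b+\eta\varphi_1\qquad\text{and}\qquad\Phi+\eta(\varphi_2+\varphi)$$
are nondecreasing. Take them as the distribution functions of $\nu_{12}^{a_1}$ and $\nu_{12}^{a_2}$. Assumption 2.1 holds because $p<1$, and (i) is clear.

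We have $L^{a_1}\Phi=\Phi+\eta\varphi_1$ and $L^{a_2}\Phi=\Phi+\eta(\varphi_2+\varphi)$. The supports are disjoint, so $U\Phi=\Phi$ and $F^*=\Phi$. The gaps are therefore $\eta\varphi_1$ and $\eta(\varphi_2+\varphi)$, which gives (ii).

On $[1/2,1]$ we have $L^{a_1}F^{\pi_n}=\Phi+\nu*e_n$ and $L^{a_2}F^{\pi_n}=\Phi+\eta\varphi$. Under the hypothesis of (iii), $f_{n+1}(w)=a_2$ is forced. This action leads directly to $B$, so $e_{n+1}(w)=\eta\varphi(w)$. □

A *chain* for $\nu$, of length $N$, radius $\rho$ and weights $\theta_1,\dots,\theta_{N-1}>0$, is a family of disjoint intervals
$$I_k=[x_k-\rho,x_k+\rho]\subset[1/2,1],\qquad x_1<\dots<x_N,$$
such that, with $\Delta_k=x_{k+1}-x_k$,
$$\nu(dt)\ge(\theta_k/\rho)\,dt\quad\text{on }[\Delta_k-2\rho,\Delta_k+2\rho]. \tag{4.1}$$
Since $\nu$ has mass below $1$, every $\theta_k$ is below $1$.

Fix a $C^\infty$ function $0\le\psi\le1$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. The *profile* of the chain is
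$$\sum_{k=1}^Ny_k\,\psi\Big(\frac{w-x_k}{\rho}\Big),\qquad y_1=2^{-N},\quad y_{k+1}=\tfrac12\theta_ky_k .$$

**Lemma 4.2.** *In Lemma 4.1, suppose that $\varphi$ agrees with the profile of a chain on the intervals of that chain. If $\nu*e_0>\eta2^{-N}$ on $[1/2,1]$, then*
$$\varepsilon_n\ge\eta\,8^{-n}\theta_1\cdots\theta_{n-1}\qquad(N/2\le n\le N).$$

*Proof.* We show that $e_k=\eta\varphi$ on $I_k$. For $k=1$ this is Lemma 4.1(iii). If it holds for $k<N$, then $e_k=\eta y_k$ on $[x_k-\rho/2,x_k+\rho/2]$. By (4.1), every $w\in I_{k+1}$ satisfies
$$(\nu*e_k)(w)\ge\eta y_k\theta_k>\eta y_{k+1}\ge\eta\varphi(w),$$
and Lemma 4.1(iii) applies again. Therefore $\varepsilon_n\ge\eta y_n=\eta2^{-N-n+1}\theta_1\cdots\theta_{n-1}$, and $N\le2n$ gives the claim. □

To obtain one model that is slow at all times, we must fit infinitely many chains into $[1/2,1]$. When $\gamma<\alpha$ we spread each chain over a fixed interval, threading it between the earlier chains. Put $N_J=2^{J+1}$ and
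$$\nu_0(dt)=\frac{t^{\alpha-1}e^{-t}}{2\Gamma(\alpha)}\,dt .$$

**Lemma 4.3.** *Let $(\sigma_J)$ be positive and bounded, with $\sum\sigma_J^{1/\gamma}<\infty$ if $\gamma>0$. There are an absolutely continuous measure $\nu\ge\nu_0$ of type $(\alpha,\gamma)$ and mass below $1$, an integer $J_0$, and mutually disjoint chains for $\nu$ indexed by $J\ge J_0$, with the following property. Chain $J$ has length $N_J$, radius at least $N_J^{-2}$, and weights satisfying*
$$\theta_1\cdots\theta_{n-1}\ge(\sigma_JN_J^{-\alpha})^{n-1}\qquad(N_J/2\le n\le N_J). \tag{4.2}$$
*If $\gamma=\min(\alpha,1)$, one can take $\nu=\nu_0$.*

*Proof.* On $(0,1]$ the density of $\nu_0$ is at least $\kappa t^{\alpha-1}$, where $\kappa=1/(2e\Gamma(\alpha))$. Choose $K\ge1$ with $K\kappa\min\{5^{\alpha-1},16^{1-\alpha}\}\ge1$. Put
$$m_J=(K\sigma_J)^{1/\gamma}+N_J^{-1}\quad(\gamma>0),\qquad m_J=N_J^{-1}\quad(\gamma=0).$$
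Choose $J_0\ge2$ so large that
$$\sum_{J\ge J_0}m_J\le\tfrac1{32},\qquad512\sum_{J\ge J_0}\sigma_JN_J^{-\alpha}<\tfrac12. \tag{4.3}$$
For chain $J$ write $N=N_J$ and take the radius $\rho=m_J/N\ge N^{-2}$.

*Case 1: $\gamma=\alpha\le1$.* Take $\nu=\nu_0$ and all $\Delta_k=3\rho$. Chain $J$ occupies an interval of length less than $3m_J$, so the chains fit side by side in $[1/2,1]$. On $[\rho,5\rho]$ the density is at least $\kappa(5\rho)^{\alpha-1}$. Thus we may take
$$\theta_k=\kappa5^{\alpha-1}\rho^\alpha\ge\sigma_JN^{-\alpha}.$$

*Placement when $\gamma<\alpha$.* We place the chains in order of increasing $J$. Let $Z$ be the union of the intervals of the earlier chains, each enlarged by $\rho$ on both sides. There are fewer than $N$ of them, so
$$|Z|\le2\sum_{J_0\le J'\le J}m_{J'}\le\tfrac1{16}.$$
Hence $G=[5/8,7/8]\setminus Z$ has measure at least $1/8$.

Put $h=1/(8N)$. The average over $x\in[0,h)$ of the number of points of $x+h\mathbb Z$ in $G$ is $|G|/h\ge N$. So some translate of $h\mathbb Z$ has $N$ points in $G$, and we take them as $x_1<\dots<x_N$. Since $\rho\le h/4$, the new intervals are disjoint. They lie in $[1/2,1]$ and miss all earlier intervals. Moreover,
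$$\Delta_k=l_kh,\qquad l_k\in\{1,2,\dots\},\qquad\sum_kl_k\le2N,$$
and the intervals in (4.1) lie in $[h/2,1]$.

*Case 2: $\gamma=1<\alpha$.* Take $\nu=\nu_0$ and
$$\theta_k=\kappa(h/2)^{\alpha-1}\rho=\kappa16^{1-\alpha}m_JN^{-\alpha}\ge\sigma_JN^{-\alpha}.$$

*Case 3: $\gamma<\min(\alpha,1)$.* Let $\omega_{J,l}$ be the uniform probability on $[lh-2\rho,lh+2\rho]$. Put
$$\nu_J=256\,\sigma_JN^{-\alpha}\sum_{l=1}^{2N}l^{-2}\omega_{J,l},\qquad\nu=\nu_0+\sum_{J\ge J_0}\nu_J .$$
By (4.3), $\nu$ has mass below $1$. Condition (4.1) holds with $\theta_k=64\sigma_JN^{-\alpha}l_k^{-2}$. For $n\ge N/2$, the geometric mean of $l_1,\dots,l_{n-1}$ is at most $2N/(n-1)\le8$. This proves (4.2).

It remains to check the type of $\nu$. The numbers $\sigma_Jm_J^{-\gamma}$ are bounded, so
$$\nu_J(E)\le512\,\sigma_JN^{-\alpha}\min\{1,|E|/\rho\}\le512\,\sigma_JN^{-\alpha}(|E|/\rho)^\gamma\le CN^{\gamma-\alpha}|E|^\gamma .$$
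The measure $\nu_J$ charges $[0,x]$ only if $N_J\ge1/(16x)$. Since $\gamma<\alpha$, the sum of $N_J^{\gamma-\alpha}$ over these $J$ is $O(x^{\alpha-\gamma})$. Thus $\nu$ is of type $(\alpha,\gamma)$. □

We can now prove the converse of Theorem 3.1.

**Theorem 4.1.** *Let $[c]_\gamma<\infty$. There is an elementary model of type $(\alpha,\gamma)$, with absolutely continuous sojourn laws, in which every run with $\int_0^{1/4}e_0>0$ satisfies*
$$\varepsilon_n\ge(c_n/n^\alpha)^n\quad\text{for all sufficiently large }n. \tag{4.4}$$
*This includes the runs started from either constant decision rule. If $\gamma=\min(\alpha,1)$, the sojourn before a return to state $1$ has the gamma law of shape $\alpha$, and the sojourns before a jump to $B$ have $C^\infty$ densities.*

*Proof.* Apply Lemma 4.3 with $\sigma_J=2^{\alpha+4}\hat c_J+2^{-J}$, and let $\varphi$ be the sum of the profiles of the chains. The $l$-th derivative of profile $J$ is $O(2^{-N_J}N_J^{2l})$, which is summable in $J$. Hence $\varphi$ is $C^\infty$. Take the model of Lemma 4.1. The error of a constant rule is at least the gap of its action, so both constant rules have $\int_0^{1/4}e_0>0$.

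Consider any run with this property. Since $\nu\ge\nu_0$, the function $\nu*e_0$ is bounded away from zero on $[1/2,1]$. So Lemma 4.2 applies to chain $J$ for all large $J$. Let $2^J\le n<2^{J+1}$, with $J$ so large that also $\sigma_JN_J^{-\alpha}\le1$. By (4.2) and $N_J\le2n$,
$$\varepsilon_n\ge\eta\,8^{-n}(\sigma_JN_J^{-\alpha})^n\ge\eta\,2^n(c_n/n^\alpha)^n .$$
This gives (4.4). □

**Corollary 4.1.** *(i) A nonnegative sequence $c$ satisfies (4.4) for some run in some model of type $(\alpha,\gamma)$ if and only if $[c]_\gamma<\infty$.*

*(ii) In a finite model whose one-step rewards in $D$ have bounded densities, every run satisfies $\sum_n\varepsilon_n^{1/n}<\infty$. Conversely, let $(b_n)$ be nonnegative, nonincreasing and summable. Then some run in an elementary model with bounded densities in $C^\infty[0,\infty)$ satisfies $\varepsilon_n\ge b_n^n$ for all large $n$.*

*Proof.* Statement (i) combines Theorems 3.1 and 4.1. For (ii) take $\alpha=\gamma=1$. The first assertion follows from $\sum_nc_n/n\le[c]_1$. For the second, $c_n=nb_n$ has $\hat c_J\le2^{J+1}b_{2^J}$, which is summable by Cauchy's condensation test. □

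For example, with bounded densities the error can stay above $(n\log^\beta n)^{-n}$ for all large $n$ if and only if $\beta>1$.

Proposition 3.1(ii) applies to the models of Theorem 4.1 started from the constant rule $a_2$. In these runs, $(\varepsilon_n/v_n)^{1/n}$ is therefore comparable to $n^\alpha\varepsilon_n^{1/n}$. It tends to zero if $\gamma>0$, and it need not do so if $\gamma=0$.

## 5. Analytic and Phase-Type Models

In this section $S$ is finite. We call a model *analytic* if each $\nu_{ij}^a$, $i\in D$, $j\in S$, has on $[0,1]$ a density $q_{ij}^a$ that extends analytically to a complex neighbourhood of $[0,1]$. Such a model is of type $(1,1)$.

A model *has $d$ phases* if
$$\nu_{ij}^a(dt)=\beta_i^ae^{tT}\tau_j\,dt\qquad(i\in D,\ j\in S).$$
Here the $\beta_i^a$ are probability row vectors in $\mathbb R^d$, the $\tau_j$ are nonnegative column vectors, and $T$ is an invertible matrix with nonnegative off-diagonal entries and $T\mathbf 1+\sum_j\tau_j=0$. Every finite model with phase-type reward laws in $D$, without atoms at zero, has this form for some $d$. These models are analytic.

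For $F\in\mathcal F$ and $w\ge0$, direct integration gives
$$1-L^aF(i,w)=\beta_i^ay(w),\qquad y(w)=e^{wT}\mathbf 1+\sum_{j\in D}\int_0^we^{(w-t)T}\tau_j\,(1-F(j,t))\,dt. \tag{5.1}$$

**Lemma 5.1.** *In an analytic model there are an integer $m\ge1$ and a constant $C$ such that*
$$|\{w\in[0,1]:0<g(i,a,w)\le x\}|\le Cx^{1/m}\qquad(x>0,\ i\in D,\ a\in A(i)).$$
*If the model has $d\ge2$ phases, one can take $m=d-1$.*

*Proof.* Fix $w_0\in[0,1]$ and one side of $w_0$ within $[0,1]$. Write $F_i=F^*(i,\cdot)$ and $H_{ia}=L^aF^*(i,\cdot)$. Using the analytic extensions of the densities, we have near $w_0$
$$H_{ia}(w)=h_{ia}(w)+\sum_{j\in D}\int_{w_0}^wq_{ij}^a(w-t)F_j(t)\,dt,\qquad F_i=\min_aH_{ia}, \tag{5.2}$$
where
$$h_{ia}(w)=\sum_{j\in B}\int_0^wq_{ij}^a(t)\,dt+\sum_{j\in D}\int_0^{w_0}q_{ij}^a(w-t)F_j(t)\,dt$$
is analytic at $w_0$.

All estimates below are on the chosen side. Suppose that each $F_j$ is a polynomial plus $O(|w-w_0|^k)$, which is true for $k=0$. Then each $H_{ia}$ is a polynomial plus $O(|w-w_0|^{k+1})$. Among finitely many polynomials, one is smallest near $w_0$ on that side. Hence $F_i=H_{ia}+O(|w-w_0|^{k+1})$ for some $a$, and the induction continues. As $A(i)$ is finite, there is an action $a_i$ for which $H_{ia_i}-F_i$ is *flat*, that is, $O(|w-w_0|^k)$ for every $k$.

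Replace the minimum in (5.2) by the choice $a=a_i$. Picard iteration in a complex disc gives an analytic solution $(\tilde F,\tilde H)$ of this linear system. By Gronwall's inequality, $F-\tilde F$ and $H-\tilde H$ are flat. Thus the analytic function $\tilde H_{ia}-\tilde F_i$ differs from a nonnegative function by a flat one, and so it is nonnegative near $w_0$ on the chosen side. Therefore $(\tilde F,\tilde H)$ solves (5.2) there, and Gronwall's inequality gives $F=\tilde F$.

On a one-sided neighbourhood of $w_0$, each gap is thus either identically zero or at least $\kappa|w-w_0|^k$, where $\kappa>0$ and $k$ is its order of vanishing at $w_0$. By compactness, finitely many such neighbourhoods cover $[0,1]$. The bound follows, with $m\ge1$ any integer that is at least each of these orders.

Now suppose that the model has $d$ phases. On such a neighbourhood, the vector $y$ of (5.1) for $F^*$ satisfies
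$$y'=\Big(T+\sum_{j\in D}\tau_j\beta_j^{a_j}\Big)y,\qquad g(i,a,\cdot)=(\beta_i^{a_i}-\beta_i^a)y .$$
By the Cayley–Hamilton theorem, each gap solves a homogeneous linear differential equation of order $d$. Unless it vanishes identically, its order of vanishing is at most $d-1$. □

**Theorem 5.1.** *In an analytic model, with $m$ as in Lemma 5.1, every run satisfies*
$$\varepsilon_n\le\exp\{-\kappa(1+1/m)^n\}$$
*for some $\kappa>0$ and all large $n$. With $d\ge2$ phases, this holds with $1+1/m=d/(d-1)$.*

*Proof.* Let $z_n=\|u_n\|_{s_0}$. By (3.1) with $\alpha=\gamma=1$, we have $z_{n+1}\le2C_0\delta_nz_n$. Since $\delta_n\to0$, also $z_n\to0$. The indicators in $\chi_n$ require $0<g\le e^{s_0}z_n$, so Lemma 5.1 gives $z_{n+1}\le Cz_n^{1+1/m}$ for a new constant $C$. Equivalently,
$$C^mz_{n+1}\le(C^mz_n)^{1+1/m}.$$
Iterate this from an index with $C^mz_n<1$, and use $\varepsilon_{n+1}\le e^{s_0}z_n$. □

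**Theorem 5.2.** *For every $d\ge3$ there are an elementary model with $d$ phases, an initial policy and a constant $C$ such that every run from that policy satisfies*
$$\varepsilon_n\ge\exp\Big\{-C\Big(\frac d{d-1}\Big)^n\Big\}\qquad(n\ge0).$$

*Proof.* We first choose a real $d\times d$ matrix $\Lambda$ with three properties:

(a) its off-diagonal entries are positive and its row sums are negative;

(b) its eigenvalues of least real part form a single non-real conjugate pair;

(c) its eigenvalues are distinct, and $\mathbf 1,\Lambda\mathbf 1,\dots,\Lambda^{d-1}\mathbf 1$ are linearly independent.

Let $P$ be a cyclic permutation matrix of order $3$. The matrix $\operatorname{diag}(P-2I_3,-I_{d-3})$ has row sums $-1$. Its eigenvalues are $-1$ and the simple pair $(-5\pm\sqrt{-3})/2$. Near it there is a nonempty open set of matrices satisfying (a) and (b). Property (c) fails only on the zero set of a nonzero polynomial in the entries, so $\Lambda$ exists.

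Let $p$ be the characteristic polynomial of $\Lambda$, and put
$$\phi(t)=\sum_{p(\zeta)=0}\frac{e^{\zeta t}}{p'(\zeta)}.$$
This is the solution of $p(d/dt)\phi=0$ with $\phi(t)\sim t^{d-1}/(d-1)!$ at $0$. By (b), it changes sign as $t\to-\infty$. Multiplying $\Lambda$ by a positive number, we may assume that its largest negative zero is $-1$.

The function $G(w)=(-1)^{d-1}\phi(w-1)$ is positive on $(0,1)$, vanishes at $0$, and has a zero of order $m=d-1$ at $1$. By (c), $G(w)=\xi e^{w\Lambda}\mathbf 1$ for some row vector $\xi\ne0$. Since $\xi\mathbf 1=G(0)=0$, some coordinate $\xi_l$ is positive.

For small $\eta>0$, let $\tau_1$ be $\eta$ times the $l$-th unit vector, and put
$$\beta^{a_1}=(1/d,\dots,1/d),\quad\beta^{a_2}=\beta^{a_1}-\eta\xi,\quad T=\Lambda-\tau_1\beta^{a_1},\quad\tau_2=-\Lambda\mathbf 1 .$$
By (a), these define an elementary model with $d$ phases, and Assumption 2.1 holds because $\tau_2>0$.

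For $F(w)=1-\beta^{a_1}e^{w\Lambda}\mathbf 1$, the vector in (5.1) is $y=e^{w\Lambda}\mathbf 1$. Hence $L^{a_1}F=F$ and $L^{a_2}F=F+\eta G$. Thus $F=UF$ on $[0,1]$, and Gronwall's inequality gives $F=F^*$ there. For $w\in[0,1]$ it follows that
$$L^{a_2}F^{\pi_n}(w)-L^{a_1}F^{\pi_n}(w)=\eta\Big(G(w)-\int_0^wk(w-t)e_n(t)\,dt\Big), \tag{5.3}$$
where $k(t)=\xi e^{tT}\tau_1$ and $k(0)=\eta\xi_l>0$.

Choose $\ell_0,\kappa\in(0,1)$ so that $k(x)\ge\kappa$ and $\kappa x^m\le G(1-x)\le x^m/\kappa$ for $0\le x\le\ell_0$. Let $f_0=a_1$ for $w<1-\ell_0$ and $f_0=a_2$ otherwise. On $[0,1-\ell_0)$ we have $e_0=L^{a_1}e_0$, so $e_0$ vanishes there, and so does every $e_n$.

Suppose that $f_n=a_2$ on $[1-\ell_n,1]$, where $0<\ell_n\le\ell_0$. Then $e_n\ge\eta G$ on that interval. For $1-\ell_n/2\le w\le1$, the integral in (5.3) is therefore at least $\eta\kappa^2(\ell_n/2)^{m+1}$.

Choose $\theta\in(0,1/2]$ with $\theta^m<\eta\kappa^32^{-m-1}$, and put $\ell_{n+1}=\theta\ell_n^{1+1/m}$. Then (5.3) is negative on $[1-\ell_{n+1},1]$, so $f_{n+1}=a_2$ there. By induction,
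$$\varepsilon_n\ge\eta\kappa\ell_n^m,\qquad\theta^m\ell_n=(\theta^m\ell_0)^{(1+1/m)^n}.$$
Since $1+1/m=d/(d-1)$, the theorem follows. □

## 6. Numerical Examples

The first example shows that the summability in (2.1) cannot be replaced by a uniform bound on the densities. The second shows that the rates above do not hold uniformly over all thresholds, even in an analytic model.

**Example 6.1.** Let $D=\{2,3,\dots\}$, with one further state as the target. At state $J$ use the model of Lemma 4.1 with $\nu(dt)=\frac12e^{-t}dt$, so that the process either returns to $J$ or enters the target. Let $\varphi$ be the profile of a single chain with
$$N=2^{J+1},\qquad\rho=\frac1{6N},\qquad\Delta_k=3\rho,\qquad\theta_k=\frac{\rho}{2e}.$$
The derivatives of these profiles are bounded uniformly in $J$. Hence one $\eta$ serves for all states, and all densities have a common bound.

Start from the constant rule $a_2$. For large $n$, apply Lemma 4.2 at the state $J$ with $2^J\le n<2^{J+1}$. It gives
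$$\varepsilon_n\ge\eta\,8^{-n}(24en)^{-(n-1)}\ge\eta\,(192en)^{-n}.$$
Thus $\sum_n\varepsilon_n^{1/n}=\infty$, in contrast with Corollary 4.1(ii).

**Example 6.2.** In an elementary model, let $a_1$ have an exponential sojourn of rate $2$ and return to state $1$ with probability $1/2$. Let $a_2$ lead to the target after a sojourn with distribution function
$$1-e^{-w}+G(w),\qquad G(w)=e^{-2w}-e^{-3w}.$$
Its density $e^{-w}-2e^{-2w}+3e^{-3w}$ is positive. Theorem 2.1(i) gives $F^*(w)=1-e^{-w}$, and the gaps are $0$ and $G$.

Start from the constant rule $a_2$, and put $x_0=0$. Suppose that $f_n=a_1$ on $(0,x_n)$ and $f_n=a_2$ on $(x_n,\infty)$. Then $e_n=0$ on the first interval and $e_n=G$ on the second. The next rule chooses $a_1$ on $(0,x_n]$. For $w>x_n$,
$$e^{2w}\big(L^{a_1}F^{\pi_n}-L^{a_2}F^{\pi_n}\big)(w)=w+2e^{-w}-(x_n+1+e^{-x_n}).$$
The right side is convex, nonpositive at $x_n$, negative at $x_n+1$, and positive at $x_n+1+e^{-x_n}$. So $f_{n+1}$ has the same form, with a switching point $x_{n+1}$ between the last two numbers. Numerically,
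$$x_1\approx1.594,\qquad x_2\approx2.656,\qquad x_3\approx3.676 .$$
It follows that $n\le x_n\le n+2$. The run is eventually exact on each bounded interval of thresholds. However, it never stops, and for $n\ge1$
$$(1-e^{-1})e^{-2n-4}\le\sup_{w\in\mathbb R}e_n(w)=G(x_n)\le e^{-2n}.$$
Over all thresholds the convergence is only geometric.
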